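# Uncertainty propagation for the van der Pol oscillator: The exact limit of a sum-of-squares hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the sum-of-squares expectation bounds of Covella and Fantuzzi for the van der Pol oscillator on the whole plane, with prescribed initial mean and covariance. For every time horizon and every polynomial observable that is affine in the position, we find the limit of the bounds as the degree grows. It is the largest expectation among initial distributions with the prescribed means and variances and *arbitrary correlation*. Smooth auxiliary functions, by contrast, are exact whenever the covariance is nonsingular. For uncorrelated data, the limit overstates the worst-case deviation from the nominal trajectory by a factor of at most two. For every horizon and every nonconstant linear observable, suitable data bring this factor arbitrarily close to two. For the data used by Covella and Fantuzzi, the upper bounds on the expected velocity do not become sharp at any sufficiently short horizon. Finally, if the initial state has a fixed nonsingular covariance and is confined to a disc of radius $R\to\infty$, closing a fixed fraction of the gap requires degree at least $R^{2/5-o(1)}$.

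## I. Introduction

Does a polynomial optimization method for uncertainty propagation use all the statistics it is given? Covella and Fantuzzi [4] bound a future expectation for a polynomial ODE from finitely many moments of the initial state. They optimize polynomial auxiliary functions under sum-of-squares (SOS) constraints, and their bounds converge to the worst-case expectation on compact Archimedean sets. They leave open whether SOS bounds converge in general to the best bound given by continuously differentiable auxiliary functions. Their first example is a van der Pol oscillator on $\mathbb R^2$ with known mean and covariance, where their computations suggest that the bounds become sharp.

The related work we know of does not decide the matter. Loureiro and Cunis [9] treat safety under moment uncertainty and assume compactness. Sehnalová and Korda [13] and Sehnalová [12] handle unbounded states in peak estimation by changing the formulation. Fantuzzi and Goluskin [5, Examples 2.3 and 2.4] give examples where even smooth auxiliary functions are not sharp, using an infinite horizon and an ODE with blow-up. Polynomial Lyapunov functions can fail to exist [1], and certain SOS upper bounds for static problems on unbounded sets fail to converge [14].

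Here we answer the open question negatively, and we do so for the van der Pol oscillator itself. For polynomial observables affine in the position, the unmodified hierarchy converges exactly to the value of the problem in which the initial correlation has been deleted (Theorem 1). Thus it extracts everything from the means and variances, with no compactness or tail assumption, and nothing from the mixed moment. We bound the resulting loss by a constant factor, which is optimal for linear observables and nonpositive correlation (Theorem 2). We also show that the obstruction persists on large discs as a lower bound on the degree (Theorem 3).

Several of our tools are borrowed. Recovering trajectories from positive functionals through the Liouville equation is the standard strategy on compact sets [6], [8]. Lemma 1 is classical moment duality [7], and working in an algebra of bounded polynomials is a familiar idea in real algebraic geometry [11]. The new ingredients are an obstruction caused by the oscillator's fast initial layer and an SOS a priori estimate that replaces compactness.

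## II. Problem statement

Fix $\lambda>0$ and $T>0$, and consider
$$\dot x=y,\qquad \dot y=(\lambda-x^2)y-x. \tag{1}$$
The example of [4] is the case $\lambda=1$, with $(x,y)=3(x_1,x_2)$. (The first component of the vector field in [4, eq. (10)] is misprinted and should be $x_2$.) We write $z=(x,y)$, denote the flow by $\Phi_t$, and set
$$\mathcal Lv=\partial_tv+y\,\partial_xv+\big((\lambda-x^2)y-x\big)\partial_yv .$$
Constants $C$ may change from line to line.

Since $\mathcal L|z|^2\le2\lambda|z|^2$, solutions exist for all positive times and $|\Phi_tz|\le e^{\lambda t}|z|$. We show in Section VI-A that every solution also satisfies
$$|y(t)|\le Ct^{-3/2},\qquad \big|x(t)\,(x(t)y(t)+1)\big|\le Ct^{-5/2}\qquad(0<t\le T), \tag{2}$$
with $C$ independent of the initial state.

**Throughout, the observable is a polynomial of the form $g=g_0(y)+x\,g_1(y)$.** This includes $\pm x$, $\pm y$ and $\pm xy$. By (2),
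$$|g(\Phi_tz)|\le C(1+|z|)\qquad(T/2\le t\le T). \tag{3}$$

The initial state has mean $m=(m_1,m_2)$ and covariance
$$\Sigma_\rho=\begin{pmatrix}\sigma_1^2&\rho\sigma_1\sigma_2\\ \rho\sigma_1\sigma_2&\sigma_2^2\end{pmatrix},\qquad \sigma_1,\sigma_2>0,\quad|\rho|\le1 .$$
These data determine the expectation $\langle q\rangle$ of every quadratic, by which we mean a polynomial $q(z)$ of degree at most two. With $G=g\circ\Phi_T$, the worst-case expectation is
$$p^\star=p^\star(\rho):=\sup\Big\{\int G\,d\nu:\ \nu\text{ has mean }m\text{ and covariance }\Sigma_\rho\Big\}.$$
If the correlation were unknown, it would be
$$\bar p:=\sup_{|\rho'|\le1}p^\star(\rho').$$

The method of [4] proves $p^\star\le\langle q\rangle$ by finding a quadratic $q$ and an auxiliary function $v$ such that
$$\mathcal Lv\le0\ \text{ on }[0,T]\times\mathbb R^2,\qquad v(T,\cdot)\ge g,\qquad v(0,\cdot)\le q. \tag{4}$$
Let $d^\star$ be the infimum of $\langle q\rangle$ subject to (4) with $v\in C^1$.

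## III. Lower bounds for polynomial auxiliary functions

We first record that smooth auxiliary functions lose nothing. Matrices are compared in the semidefinite order.

**Lemma 1.**

1. *$p^\star$ is the maximum of $\int G\,d\nu$ over distributions with mean $m$ and covariance at most $\Sigma_\rho$.*
2. *$\bar p$ is the maximum over distributions with mean $m$ and variances at most $\sigma_1^2$ and $\sigma_2^2$.*
3. *If $|\rho|<1$, then $d^\star=p^\star$.*

*Proof.* Both sets of distributions are weakly compact, and $\int G\,d\nu$ is continuous on them by (3). Suppose $\Delta=\Sigma_\rho-\operatorname{Cov}\nu\ge0$. Mix $\nu$, with weight $1-\epsilon$, with the Gaussian of mean $m$ and covariance $\operatorname{Cov}\nu+\Delta/\epsilon$. This produces covariance $\Sigma_\rho$ and changes $\int G\,d\nu$ by $O(\sqrt\epsilon)$, which proves part 1. Part 2 follows because the variance bounds hold exactly when $\operatorname{Cov}\nu\le\Sigma_{\rho'}$ for some $|\rho'|\le1$.

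The value $p^\star$ is a finite concave function of the five moments, so it has a supergradient at an interior point of its domain. Evaluating the supergradient inequality at the moments of Dirac measures gives a quadratic $q\ge G$ with $\langle q\rangle=p^\star$. Then (4) holds with $v=g\circ\Phi_{T-t}$. ∎

Polynomials behave differently. Far from the origin the velocity relaxes in a time of order $x^{-2}$, and this restricts their initial values.

**Proposition 1.** *Let a polynomial $v$ satisfy the first two inequalities in (4). If $v(0,\cdot)$ is bounded above by a polynomial of degree at most $2k$, where $k\ge1$, then $v(0,\cdot)$ has degree at most $2k$ and its coefficient of $x^{2k-1}y$ is zero.*

*Proof.* For $t\le T/2$ we have $v(t,z)\ge g(\Phi_{T-t}z)\ge-C(1+|z|)$. We may assume $v\neq0$ and write
$$v(s/L^2,L\xi,L\eta)=L^nV(s,\xi,\eta)+\text{lower powers of }L,$$
where $V$ is a nonzero polynomial. If $n<2k$ there is nothing to prove. Otherwise, letting $L\to\infty$ in the lower bound and in $\mathcal Lv\le0$ gives
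$$V\ge0,\qquad \partial_sV-\xi^2\eta\,\partial_\eta V\le0\qquad(s\ge0).$$
Consequently,
$$0\le V(s,\xi,\eta e^{-\xi^2s})\le V(0,\xi,\eta). \tag{5}$$

If $n>2k$, the upper bound on $v(0,\cdot)$ gives $V(0,\cdot)\le0$, and (5) forces $V=0$. Hence $n=2k$, and $V(0,\cdot)$ is the degree-$2k$ part of $v(0,\cdot)$.

By (5), the polynomial $V(s,1,0)$ is bounded for $s\ge0$, so it is constant. Since $V$ is a polynomial, $V(s,1,\eta e^{-s})-V(s,1,0)\to0$ as $s\to\infty$. Thus (5) yields $V(0,1,\eta)\ge V(0,1,0)$ for every real $\eta$, and the coefficient of $\eta$ vanishes. ∎

Take $k=1$, and let $\nu$ have the prescribed means and variances and any correlation. Since $v(0,\cdot)$ is a quadratic without an $xy$ term, $\langle q\rangle\ge\langle v(0,\cdot)\rangle=\int v(0,\cdot)\,d\nu\ge\int G\,d\nu$. Therefore
$$\langle q\rangle\ge\bar p\quad\text{whenever (4) holds with a polynomial }v. \tag{6}$$
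This does not depend on how nonnegativity is certified. Likewise, if all moments up to order $2k$ are supplied, polynomial auxiliary functions cannot use $\mathbb E[x^{2k-1}y]$.

## IV. The sum-of-squares hierarchy

### A. Preliminaries

Let $\mathcal S$ be the set of SOS polynomials in $z$. Let $\mathcal Q$ be the set of polynomials $s_0+t(T-t)s_1$ with $s_0,s_1$ SOS in $(t,z)$, and write $a\preceq b$ if $b-a\in\mathcal Q$. We use three elementary rules.

- $\mathcal Q$ is closed under sums and products. It contains the nonnegative quadratics and the polynomials in $t$ that are nonnegative on $[0,T]$.
- If $H\in\mathcal Q$ and a univariate polynomial $p$ is nonnegative on $[0,\infty)$, then $p(H)\in\mathcal Q$. Indeed, $p(h)=s_0(h)+hs_1(h)$ with $s_0,s_1$ SOS.
- For $b\in\mathbb R[t]$ and $\epsilon>0$, completing the square gives Young's inequality $b\,p_1p_2\preceq\epsilon p_1^2+Cp_2^2$.

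The bound $d_\omega^\star$ of [4] is the infimum of $\langle q\rangle$ subject to
$$\mathcal Lv\preceq0,\qquad v(T,\cdot)-g\in\mathcal S,\qquad q-v(0,\cdot)\in\mathcal S, \tag{7}$$
with degrees truncated at $\omega$. Its limit $d_\infty$ is the same infimum without truncation.

### B. The exact limit

By (6), $d_\infty\ge\bar p$. Our main result says that there is no further loss.

**Theorem 1.** *For all $\lambda$, $T$, $g$, $m$ and $\Sigma_\rho$ as in Section II,*
$$d_\infty=\bar p=\max_{|\rho'|\le1}p^\star(\rho').$$
*In particular, for $|\rho|<1$ we have $d_\infty=d^\star$ if and only if $\rho$ maximizes $p^\star(\cdot)$.*

We measure the loss relative to the nominal forecast $G(m)$, which ignores the uncertainty.

**Theorem 2.** *If $|\rho|<1$, then*
$$0\le p^\star-G(m)\le d_\infty-G(m)\le\frac{2}{1-|\rho|}\,\big(p^\star-G(m)\big). \tag{8}$$
*For every $\lambda,T>0$, every nonconstant linear $g$ and every $\rho\in(-1,0]$, no smaller constant is valid for all $m$, $\sigma_1$ and $\sigma_2$.*

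Thus $d_\infty>d^\star$ occurs at every horizon. The worst factor is exactly two for uncorrelated data, and it is unbounded as $\rho\to-1$.

### C. Degree bounds in the compact case

A natural remedy is to confine the initial state to the closed disc $B_R$ of large radius $R$ about the origin. One then imposes the last inequality in (4) on $B_R$, and the other two on a set containing all trajectories from $B_R$, such as $B_{e^{\lambda T}R}$.

Let $d_{\omega,R}$ be the infimum of $\langle q\rangle$ under these pointwise constraints, over polynomials $v$ of degree at most $\omega$. The corresponding SOS bound is no smaller. For the two discs just described and each large $R$, [4, Theorem 3] gives $\lim_{\omega\to\infty}d_{\omega,R}\le p^\star$. The correlation is therefore used eventually, but only at high degree.

**Theorem 3.** *Fix $\lambda$, $T$, $g$, $m$ and $\Sigma_\rho$ as in Section II, with $|\rho|<1$. For every $0<\gamma<2/5$,*
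$$\liminf_{R\to\infty}d_{\lfloor R^\gamma\rfloor,R}\ge\bar p .$$

The three theorems are proved in Section VI, after two examples.

## V. Examples

Both examples concern short horizons, and constants in this section are independent of $T\le1$. For the solution starting at $z=(x,y)$, let $a^2=\int_0^Tx(t)^2dt$. Then $x(t)=x+O(T|z|)$ and
$$y(T)=y\,e^{\lambda T-a^2}-\int_0^Tx(t)\,e^{\lambda(T-t)-\int_t^Tx(s)^2ds}\,dt. \tag{9}$$

### A. A mixed moment

Let $g=xy$, $m=0$, and let the covariance be the identity. By (9),
$$G=xy\,e^{-a^2}+O(T|z|^2)\le\tfrac14(x+y)^2+O(T|z|^2),$$
so $d^\star=p^\star\le\frac12+O(T)$. The uniform distribution on the two points $\pm(1,1)$ has the prescribed means and variances. Hence $d_\infty\ge1-O(T)$.

### B. The data of Covella and Fantuzzi

Let $s_*$ be the positive root of $e^{s^2}=1+2s^2$, so that $2e^{-s_*^2}\approx0.569$.

**Proposition 2.** *For $g=y$ and fixed data, as $T\to0$,*
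$$d_\infty-p^\star=2e^{-s_*^2}\sigma_1\sigma_2\,(|m_1|+\rho m_1)\,T+o(T).$$

*Proof.* Put $\epsilon=\sqrt T$ and $\varphi(s)=1-e^{-s^2}$. Since $\varphi$ is Lipschitz and $a=\epsilon|x|+O(\epsilon^3|z|)$, equation (9) gives, uniformly in $z$,
$$G=y-y\varphi(\epsilon x)+T(\lambda y-x)+O\big(\epsilon^3(1+|z|^2)\big).$$
Set $s=\epsilon(x-m_1)$, $\eta=y-m_2$ and $\delta=\epsilon m_1$. The derivatives of $\varphi$ are bounded, so
$$\varphi(s+\delta)-\varphi(\delta)=\varphi(s)+2\delta se^{-s^2}+O(\delta^2|s|)=\varphi(s)+\varphi'(\delta)s+O(|\delta|s^2).$$
Use the first expansion against $\eta$ and the second against $m_2$. Up to $O(\epsilon^3)$ and a term depending only on $\lambda$, $m$ and $T$, the expectation of $G$ equals
$$-\mathbb E[\eta\varphi(s)]-2\epsilon m_1\mathbb E[\eta se^{-s^2}]-m_2\mathbb E[\varphi(s)]. \tag{10}$$
The last two terms are $O(\epsilon^2)$.

The function $|\varphi(s)/s|$ vanishes at infinity and attains its maximum $\kappa$ only at $\pm s_*$. By Cauchy–Schwarz, the first term of (10) is at most $\sigma_2(\mathbb E\varphi(s)^2)^{1/2}\le\epsilon\kappa\sigma_1\sigma_2$.

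This value is attained up to $O(\epsilon^3)$ at every correlation. Indeed, give $s$ the centred distribution on $\{s_*,-\epsilon^2\sigma_1^2/s_*\}$ and take $\eta=-\sigma_2s/(\epsilon\sigma_1)$. This has correlation $-1$. Reflecting $s$ gives correlation $+1$ without changing the first term, and mixtures give the intermediate correlations.

Every distribution that is optimal to within $O(\epsilon^2)$, including those just constructed, therefore satisfies $\mathbb E[\kappa^2s^2-\varphi(s)^2]=O(\epsilon^3)$. So the law of $s$, weighted by $s^2/(\epsilon\sigma_1)^2$, concentrates at $\pm s_*$. Using Cauchy–Schwarz again,
$$\mathbb E[\eta se^{-s^2}]=e^{-s_*^2}\rho\sigma_1\sigma_2\epsilon+o(\epsilon),\qquad \mathbb E[\varphi(s)]=\frac{\kappa\sigma_1^2}{s_*}\epsilon^2+o(\epsilon^2).$$
Hence $p^\star(\rho)=p^\star(0)-2e^{-s_*^2}m_1\sigma_1\sigma_2\rho\,T+o(T)$ uniformly in $\rho$. Apply Theorem 1. ∎

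In our variables the data of [4, eq. (11)] are $m=(0.3,0.6)$, $\sigma_1=0.09$, $\sigma_2=0.15$ and $\rho=0$. For their observable $x_2=y/3$, the ratio $(d_\infty-d^\star)/T$ tends to approximately $7.7\times10^{-4}$. The upper bounds therefore do not become sharp at any sufficiently short horizon. We have not determined the gap at the horizons $T=1,\dots,5$ tabulated in [4].

## VI. Proofs

### A. An a priori estimate with an SOS proof

Set $\tau=tx^2$, $Z=t^3y^2$, $U=t^2(xy+1)$ and $N=Z^2+U^2+\tau U^2$.

**Lemma 2.** *There are a polynomial $H$ and constants $c,M>0$ such that*
$$H(0,\cdot)=0,\qquad \tfrac12N\preceq H,\qquad t\mathcal LH\preceq c(M-H).$$

*Proof.* Let $D=t\mathcal L$. Direct calculation gives $\tau Z=(U-t^2)^2$ and
$$\begin{aligned}D\tau&=\tau+2(U-t^2),\\ DZ&=(3+2\lambda t-2\tau)Z-2t^2(U-t^2),\\ DU&=(2+\lambda t-\tau)U+Z-\lambda t^3.\end{aligned}$$
Take $A=13+4\lambda T$ and
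$$H_0=Z^2-AZU+A^2U^2,\qquad H=H_0+\tau U^2.$$
Then $\frac12N\preceq H\preceq2A^2N$.

First,
$$DH_0=-\tau(4Z^2-3AZU+2A^2U^2)+(6+4\lambda t-A)Z^2+r,$$
where $r$ is a combination of $ZU$, $U^2$, $Z$ and $U$ with coefficients in $\mathbb R[t]$. Young's inequality gives $r\preceq Z^2+C(1+U^2)$. The form $4Z^2-3AZU+A^2U^2$ is positive definite, so
$$DH_0\preceq-A^2\tau U^2-6Z^2+C(1+U^2).$$

Second, using $(U-t^2)U^2=\tau ZU+t^2U(U-t^2)$,
$$\begin{aligned}D(\tau U^2)&=(5+2\lambda t)\tau U^2-2(\tau U)^2+\tau U(4Z-2\lambda t^3)+2t^2U(U-t^2)\\&\preceq(5+2\lambda T)\tau U^2+4Z^2+C(1+U^2).\end{aligned}$$
Adding the two estimates gives $DH\preceq-2(Z^2+\tau U^2)+C(1+U^2)$.

Finally, for every $\epsilon>0$,
$$U^2=t\,(xU)(ty)+t^2U\preceq\epsilon\tau U^2+\frac{Z}{4\epsilon}+\frac12U^2+C,$$
and hence $U^2\preceq2\epsilon(\tau U^2+Z^2)+C_\epsilon$. Choosing $\epsilon$ small yields $DH\preceq C-N\preceq C-H/(2A^2)$. ∎

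Along any solution, $t^c(H-M)$ is nonincreasing and vanishes at $t=0$. Thus $H\le M$ on $[0,T]$, which proves (2).

### B. Proof of Theorem 1

By (6) and Lemma 1, it suffices to find a distribution $\nu$ with mean $m$, variances at most $\sigma_1^2$ and $\sigma_2^2$, and $\int G\,d\nu=d_\infty$. High moments of $x$ are not controlled by the data, so we work with
$$u=(u_1,u_2,u_3)=\big(t^2y,\ t^2(xy+1),\ t^3x(xy+1)\big).$$
Let $\mathcal A=\mathbb R[t,u]\subset\mathbb R[t,z]$, and let $\mathcal A_T$ be its restriction to $t=T$.

**Step 1: Linear functionals.** For $r\in\mathbb R[t,z]$ and $h\in\mathbb R[z]$, let $J(r,h)$ be the infimum of $\langle q\rangle$ over quadratics $q$ and polynomials $v$ with
$$r+\mathcal Lv\preceq0,\qquad v(T,\cdot)-h\in\mathcal S,\qquad q-v(0,\cdot)\in\mathcal S.$$
Then $J(0,g)=d_\infty$. Integrating along trajectories from a finitely supported distribution with the prescribed moments shows that $J>-\infty$ and $J(0,0)=0$. Moreover, $J$ is sublinear, and it is monotone for the orders defined by $\mathcal Q$ and $\mathcal S$. Define the vector spaces
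$$\mathcal B=\{r:J(\pm r,0)<\infty\},\qquad\mathcal B_T=\{h:J(0,\pm h)<\infty\}.$$
By monotonicity, if $r\in\mathcal Q$, $h\in\mathcal S$ and $J(r,h)<\infty$, then $\mathcal B$ contains every polynomial between $-r$ and $r$, and $\mathcal B_T$ every polynomial between $-h$ and $h$. We apply this twice.

Let $E=1+|z|^2$, so that $\mathcal LE\preceq2\lambda E$. Choose $\chi\in\mathbb R[t]$ with $\chi\ge1$ and $\chi'+2\lambda\chi\le-1$ on $[0,T]$, for instance a close $C^1$ approximation of $2e^{(2\lambda+1)(T-t)}$. Then $v=\chi E$ shows that $J(E,E)<\infty$. Hence $\mathcal B$ and $\mathcal B_T$ contain all polynomials of degree at most two in $z$.

Next, for $nc\ge4$, Lemma 2 gives
$$H^n+\mathcal L(tH^n)\preceq nc\big(M-\tfrac12H\big)H^{n-1}\preceq M_n:=ncM(2M)^{n-1}.$$
Taking $v=tH^n+(T-t)M_n$ yields
$$J\big(H^n,\,TH(T,\cdot)^n\big)\le TM_n. \tag{11}$$
Since $|u|^2=tZ+U^2+t\tau U^2\preceq C(1+H)$, every monomial $p$ of degree at most $n$ in $(t,u)$ satisfies
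$$p^2\preceq(1+t^2+|u|^2)^n\preceq C^n(1+H^n). \tag{12}$$
Young's inequality now shows that $\mathcal A+x\mathcal A+y\mathcal A\subset\mathcal B$. Setting $t=T$ gives the same for $\mathcal A_T$ and $\mathcal B_T$. In particular, $g\in\mathcal A_T+x\mathcal A_T\subset\mathcal B_T$.

By the Hahn–Banach theorem, there are linear functionals $\ell$ on $\mathcal B$ and $\ell_T$ on $\mathcal B_T$ with
$$\ell(r)+\ell_T(h)\le J(r,h),\qquad\ell_T(g)=d_\infty. \tag{13}$$
They are nonnegative on $\mathcal Q\cap\mathcal B$ and $\mathcal S\cap\mathcal B_T$, respectively. If $v(0,\cdot)$ is quadratic, $\mathcal Lv\in\mathcal B$ and $v(T,\cdot)\in\mathcal B_T$, then using $\pm v$ in (13) gives
$$\ell_T(v(T,\cdot))-\ell(\mathcal Lv)=\langle v(0,\cdot)\rangle. \tag{14}$$
In particular, $\ell_T(1)=1$ and $\ell(\chi)=\int_0^T\chi\,dt$ for every $\chi\in\mathbb R[t]$.

**Step 2: Representing measures.** We use the Berg–Maserick theorem [2]: a linear functional $\Lambda$ on $\mathbb R[X_1,\dots,X_k]$ that is nonnegative on squares and satisfies $|\Lambda(X^\alpha)|\le C^{1+|\alpha|}$ is integration against a compactly supported positive measure.

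By (11)–(13), this applies to $P\mapsto\ell(P(t,u))$. It gives a measure $\pi$ on $\mathbb R^4$ whose $t$-marginal is Lebesgue measure on $[0,T]$. Polynomials are dense in $L^2(\pi)$, and Cauchy–Schwarz gives $\ell(xP)^2\le\ell(x^2)\int P^2d\pi$. So there is $\hat x\in L^2(\pi)$ with $\ell(xP)=\int\hat xP\,d\pi$ for all polynomials $P$. Define $\hat y$ in the same way.

Multiply the identities
$$t^2y=u_1,\qquad xu_1=u_2-t^2,\qquad txu_2=u_3$$
by arbitrary $P$ and apply $\ell$. By density they hold $\pi$-almost everywhere with $(\hat x,\hat y)$ in place of $(x,y)$. Thus $u=u(t,\hat x,\hat y)$ almost everywhere.

Let $\mu$ be the image of $\pi$ under $(t,\hat x,\hat y)$, a measure on $(0,T]\times\mathbb R^2$. Then $u$ is $\mu$-essentially bounded, $\mathcal A$ is dense in $L^2(\mu)$, and $\mu$ represents $\ell$ on $\mathcal A+x\mathcal A+y\mathcal A$. The same construction for $\ell_T$ gives a probability measure $\mu_T$ on $\mathbb R^2$ with the analogous properties. In particular, $\int g\,d\mu_T=d_\infty$.

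If $a\in\mathbb R[t,z]$ is affine in $z$ and $p\in\mathcal A$, then
$$0\le\ell((a-p)^2)=\ell(a^2)-\int a^2d\mu+\int(a-p)^2d\mu.$$
The last term can be made arbitrarily small, so
$$\int a^2\,d\mu\le\ell(a^2). \tag{15}$$

**Step 3: The Liouville equation.** The polynomial $\vartheta=t^2(u_1^2+u_2^2)$ is positive on $(0,T]\times\mathbb R^2$, because $y$ and $xy+1$ have no common zero. Also,
$$\vartheta x=t^2u_1(u_2-t^2)+tu_2u_3,\qquad\vartheta y=u_1(u_1^2+u_2^2). \tag{16}$$
We can therefore fix $j\ge1$ with $\vartheta^{j-1}\mathcal Lu_i\in\mathcal A$ for $i=1,2,3$.

For $v=\vartheta^jP(t,u)$ we have $v(0,\cdot)=0$, and $\mathcal Lv$ is a combination of $P$ and its first derivatives with fixed coefficients in $\mathcal A$. When $P$ is a polynomial, (14) becomes
$$\int\mathcal Lv\,d\mu=\int v(T,\cdot)\,d\mu_T. \tag{17}$$
Since $u$ is essentially bounded for both measures, $C^1$ approximation on a box extends (17) to all $P\in C^1([0,T]\times\mathbb R^3)$.

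Every $v\in C_c^1((0,T]\times\mathbb R^2)$ has this form. To see this, express $x$ and $y$ through (16) and take $P=\theta(\vartheta)\vartheta^{-j}v$, where $\theta$ is smooth, vanishes near zero and equals one on $\vartheta(\operatorname{supp}v)$.

The map $\Theta(t,z)=(t,\Phi_{T-t}z)$ is a diffeomorphism of $(0,T]\times\mathbb R^2$ onto a relatively open subset $O$. If $(s,z)\in O$, then $(t,z)\in O$ for all $t\in[s,T]$. So for $\psi\in C^1_c(O)$, the function $\int_0^t\psi(s,z)\,ds$ also belongs to $C_c^1(O)$. Composing it with $\Theta$ and applying (17) gives
$$\int\psi\circ\Theta\,d\mu=\iint\psi\,dt\,d\mu_T.$$
Thus $\Theta_\#\mu$ and $dt\otimes\mu_T$ agree on $O$. Both have mass $T$ and the first is concentrated on $O$, so
$$\Theta_\#\mu=dt\otimes\mu_T. \tag{18}$$

**Step 4: The initial distribution.** Let $q=1+\alpha_1(x-b_1)^2+\alpha_2(y-b_2)^2$ with $\alpha_1,\alpha_2>0$. Because $q$ has no $xy$ term, $\mathcal Lq$ equals $-2\alpha_2x^2(y-b_2/2)^2$ plus a quadratic. Hence $\mathcal Lq\preceq Kq$ for some $K>0$.

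Put $\chi_n=(1-t/T)^{2n+1}$ and $\beta_n=-\chi_n'$. The polynomial $\beta_n$ is a square and a probability density on $[0,T]$. We have
$$\Big(1-\frac{KT}{2n+1}\Big)\beta_nq+\mathcal L(\chi_nq)\preceq0,$$
so (13) and (15) give $\limsup_n\int\beta_nq\,d\mu\le\langle q\rangle$.

The probability measures $\beta_n\mu$ thus have bounded second moments. A subsequence converges weakly to some $\delta_0\otimes\nu$, and $\int q\,d\nu\le\langle q\rangle$ for every $q$ of the above form. Letting $\alpha_2\to0$ gives
$$\int(x-b_1)^2d\nu\le\sigma_1^2+(m_1-b_1)^2\qquad\text{for all }b_1\in\mathbb R.$$
Therefore $x$ has mean $m_1$ and variance at most $\sigma_1^2$ under $\nu$. The same argument applies to $y$.

Finally, let $\zeta(t)=\max(0,1-2t/T)$. By (18),
$$\int\zeta(t)\,g(\Phi_{T-t}z)\,\beta_n(t)\,d\mu=d_\infty\int_0^T\zeta\beta_n\,dt\longrightarrow d_\infty.$$
The function $\zeta(t)g(\Phi_{T-t}z)$ is continuous and grows at most linearly by (3). The left side therefore tends to $\int G\,d\nu$ along the subsequence. ∎

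### C. Proof of Theorem 2

Lemma 1 applied to $\delta_m$ gives $p^\star\ge G(m)$. Let $\nu$ attain $\bar p$ in part 2 of that lemma, and put $\theta=(1-|\rho|)/2$. Then $\theta\operatorname{Cov}\nu\le2\theta\Sigma_0\le\Sigma_\rho$, so $\theta\nu+(1-\theta)\delta_m$ is admissible in part 1. Together with Theorem 1, this proves (8).

For optimality, we find a region where $G$ depends asymptotically on a single linear combination of the coordinates. Let $g$ be linear and nonconstant. With $F(x)=x^3/3-\lambda x$ and the Liénard variable $w=y+F(x)$, system (1) reads
$$\dot x=w-F(x),\qquad\dot w=-x.$$
Since $F'\ge-\lambda$, the time-$t$ flow is $e^{\lambda t}$-Lipschitz in these coordinates.

By (2), $|x(t)|\le C(t^{-1/2}+|w(t)|^{1/3})$. Integrating $\dot w=-x$ gives $\max_{[0,T]}|w|\le C(1+|w(0)|)$. With $B=1+|w(0)|^{1/3}$, it follows that
$$|x(t)|\le CBt^{-1/2},\qquad|w(t)-w(0)|\le CBt^{1/2}. \tag{19}$$
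Let $\Psi_a(w)$ be the value of $g$ at time $T$ on the solution starting from $(a,w)$ in Liénard coordinates. Then $|\Psi_a(w)|\le C(1+|w|^{1/3})$ for all $a$.

As $a\to\infty$, the functions $\Psi_a$ converge locally uniformly to a continuous function $\Psi$. Indeed, let $w$ be bounded and $a'>a$. By (19), the solution from $(a',w)$ reaches a point $(a,w+O(1/a))$ at a time $s=O(a^{-2})$. At time $T$ it is therefore within $O(1/a)$ of the solution from $(a,w)$ at time $T-s$. The latter has bounded position and speed on $[T/2,T]$, so $\Psi_{a'}(w)-\Psi_a(w)=O(1/a)$.

The limit $\Psi$ is not constant. As $w\to\infty$, (2) and (19) give $x(T)\to\infty$ and $x(T)y(T)\to-1$, uniformly in $a$. No nonconstant linear function is constant on such a family of points.

Choose $w_1,w_2$ with $\Psi(w_1)<\Psi(w_2)$. Let $w_0$ maximize $\Psi(w)-K(w-w_1)^2$, with $K$ so large that $\Psi(w_0)<\Psi(w_2)$. Define the concave function
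$$P(s)=\sup\{\mathbb E\Psi(w_0+\zeta):\ \mathbb E\zeta=0,\ \mathbb E\zeta^2=s\}.$$
The choice of $w_0$ gives $P(s)\le P(0)+Ks$. Also, $P(s)>P(0)$ for some $s$. To see this, put mass $1-\epsilon$ at $w_2$, restore the mean with mass $\epsilon$ at distance $O(1/\epsilon)$, and use the sublinear growth of $\Psi$. Hence $0<P'(0^+)<\infty$.

Now take the data
$$m=(L,\,w_0-F(L)),\qquad\sigma_1=\sqrt s/L^2,\qquad\sigma_2=\sqrt s,$$
and write $x=L+\xi/L^2$, $y=\eta-F(L)$. Then
$$w=\xi+\eta-\frac{\lambda\xi}{L^2}+\frac{\xi^2}{L^3}+\frac{\xi^3}{3L^6}.$$
As $L\to\infty$, the function $G$ converges to $\Psi(\xi+\eta)$ locally uniformly, and $|G|\le C(1+|\xi|+|\eta|)$. Expectations therefore converge uniformly over laws of $(\xi,\eta)$ with mean $(0,w_0)$ and both variances equal to $s$.

At correlation $\rho'$, the sum $\xi+\eta$ has variance $2(1+\rho')s$. Any law with this variance and mean $w_0$ is possible, because $\xi-\eta$ can be chosen independently. Thus $p^\star(\rho')\to P(2(1+\rho')s)$ and $G(m)\to P(0)$. Since $d_\infty\ge p^\star(1)$, for small $s$ we obtain
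$$\liminf_{L\to\infty}\frac{d_\infty-G(m)}{p^\star-G(m)}\ge\frac{P(4s)-P(0)}{P(2(1+\rho)s)-P(0)}.$$
As $s\to0$, the right side tends to $2/(1+\rho)$, which equals $2/(1-|\rho|)$ for $\rho\le0$. ∎

### D. Proof of Theorem 3

We make Proposition 1 quantitative using two classical inequalities [3] for a polynomial $r$ of degree at most $n$ with supremum norm $\|r\|$. On $[-R,R]$, Bernstein's inequality is $|r'(s)|\le n\|r\|/\sqrt{R^2-s^2}$. On $[0,T]$, Markov's inequality is $\|r'\|\le2n^2\|r\|/T$.

Put $\omega=\lfloor R^\gamma\rfloor$ and $L=R^{3/5}$, so that
$$\omega L=o(R),\qquad(\omega\log L)^3=o(L^2).$$
Let $R$ be large, and let $(v,q)$ be feasible with $\deg v\le\omega$. We may assume $\langle q\rangle\le\bar p$. All estimates below are uniform in $(v,q)$.

**Step 1: The size of $v$.** Let $\nu_0$ be the uniform distribution on a solid ellipse with mean $m$ and covariance $\Sigma_\rho$. On this ellipse $q\ge G$, so $\int|q|\,d\nu_0\le C$ and the coefficients of $q$ are bounded. Since $G(z)\le v(t,\Phi_tz)\le q(z)$,
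$$|v(t,\Phi_tz)|\le C(1+|z|^2)\qquad(0\le t\le T,\ |z|\le R). \tag{20}$$
The origin is an equilibrium, so (20) bounds $v$ on $[0,T]$ times a fixed square. Expanding in Chebyshev polynomials shows that the coefficients of $v$ are at most $C^\omega$ in modulus. Hence
$$|v|+|\nabla v|\le L^{2\omega}\quad\text{for complex }|t|\le2T,\ |z|\le2L. \tag{21}$$

**Step 2: The initial value is nearly quadratic.** Let $v_0=v(0,\cdot)$, and let $q_0$ be its second-order Taylor polynomial at the origin. For a unit vector $e$, write $v_0(se)=a(s)+s(s-1)r(s)$ with $a$ affine. By (20), $a$ has bounded coefficients and $|r|\le C$ for $2\le|s|\le R$.

Bernstein's inequality gives $\|r\|\le C+8(\omega/R)\|r\|$, so $\|r\|\le C$. Applying it on nested intervals gives $|r^{(j)}|\le C(\omega/R)^j$ for $|s|\le R/2$ and $j\le3$. Thus $q_0$ has bounded coefficients, and the third derivative of $v_0(se)$ is $O(\omega/R)$ for $|s|\le R/\omega$. Consequently,
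$$|v_0(z)-q_0(z)|\le C\frac\omega R|z|^3\qquad(|z|\le R/\omega). \tag{22}$$

**Step 3: A slow solution.** The sector $\{-4T+se^{i\theta}:0<s<7T,\ |\theta|<\pi/4\}$ contains the disc $|t|\le2T$. On holomorphic functions in this sector with $|y|\le2/L$, consider the map
$$y\mapsto-\int_{-4T}^te^{-L^2(t-s)}\big[x+(x^2-L^2-\lambda)y\big](s)\,ds,\qquad x(t)=L+\int_{-4T}^ty,$$
where the integrals are taken along rays.

The bracket equals $L+O(1/L)$ and is $C$-Lipschitz in $y$ for the supremum norm. The kernel has absolute integral at most $\sqrt2/L^2$. So the map is a contraction of this ball into itself. Its fixed point gives a holomorphic solution $z_L=(x_L,y_L)$ of (1), real for real $t$, with $x_L=L+O(1/L)$ and $y_L=O(1/L)$.

Let $h(t)=v(t,z_L(t))$. By (21), its Taylor polynomial at zero of degree $n=\lceil2\omega\log_2L\rceil$ approximates it to within $1$ on $[0,T]$. By (20), $|h|\le CL^2$ there. With $t_1=3\omega L^{-2}\log L=o(1)$, Markov's inequality gives
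$$h(0)-h(t_1)\le2+Cn^2L^2t_1\le C(\omega\log L)^3=o(L^2). \tag{23}$$

**Step 4: Solutions that merge with it.** Fix $\eta\in[-1,1]$, and solve (1) backwards from the point $z_L(t_1)+(0,\eta Le^{-L^2t_1})$ at time $t_1$. Writing this solution as $z_L+(\xi,e^{-L^2t}\zeta)$, we have
$$\dot\xi=e^{-L^2t}\zeta,\qquad\dot\zeta=\big(L^2+\lambda-(x_L+\xi)^2\big)\zeta-\big(1+(2x_L+\xi)y_L\big)e^{L^2t}\xi.$$
As long as $t\ge0$ and $|\zeta|\le2L$ on $[t,t_1]$, we have $|\xi(t)|\le2e^{-L^2t}/L$ and hence $|\dot\zeta|\le CL$. Since $t_1=o(1)$, these bounds persist down to $t=0$. The initial point is therefore $z'=(L,\eta L)+o(L)$, which lies in $B_R$.

At time $t_1$ the two solutions are at distance at most $L^{1-3\omega}$. Monotonicity of $v$ along trajectories, (21) and (23) give
$$v_0(z')\ge h(t_1)-1\ge v_0(z_L(0))-o(L^2).$$
By (22), we may replace $v_0$ by $q_0$ in this inequality. If $b$ and $b'$ are the coefficients of $xy$ and $y^2$ in $q_0$, we obtain $b\eta+b'\eta^2\ge-o(1)$. Since $b'$ is bounded and $\eta\in[-1,1]$ is arbitrary, $b=o(1)$.

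**Step 5: Conclusion.** Given $\epsilon>0$, fix a distribution $\nu$ with the prescribed means and variances and with $\int G\,d\nu\ge\bar p-\epsilon$. We may take it finitely supported by Richter's theorem [10], which states that the expectations of finitely many integrable functions can be reproduced by a finitely supported distribution. By (22) and $b=o(1)$,
$$\langle q\rangle\ge\int v_0\,d\nu_0=\langle q_0\rangle+o(1)=\int v_0\,d\nu+o(1)\ge\bar p-\epsilon+o(1).$$
Letting $R\to\infty$ and then $\epsilon\to0$ proves the theorem. ∎

## VII. Conclusion

The convergence theorem of [4] does not extend to the van der Pol example of that paper. For polynomial observables affine in the position, its conclusion holds on the plane precisely when the prescribed correlation is a worst-case one. Stronger positivity certificates cannot remove the gap, because SOS constraints already reach the best value available to polynomial auxiliary functions.

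Three questions remain open. When moments up to order $2k>2$ are known, Proposition 1 identifies one that is lost, but we have not found the exact limit. We do not know whether the exponent $2/5$ in Theorem 3 is optimal. It would also be useful to have a criterion, for general polynomial ODEs, that reads off from the dynamics at infinity which initial moments polynomial auxiliary functions can use.
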